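# TileSweep: Tight Worst-Case Bounds for Capacity-Constrained Exploration in Tile Offloading

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bandit-based tile offloading, as in TileSR, learns rewards by trying every image tile on every device that may serve it. In one time slot, a tile visits at most one device, and a device accepts only what fits its capacity. This work asks how many slots one such sweep needs when tile costs are known but unequal and each tile has a known set of eligible devices. Let $\Delta$ be the largest number of devices eligible for a tile, and let $B$ be the largest number of slots that a device would need on its own. We prove that the worst case is exactly $\Delta+B-1$. For every fixed $\Delta\ge4$ and $B\ge2$, deciding whether one slot can be saved is NP-hard. The shortest sweep can be approximated within $2+\varepsilon$, but not within $2-\varepsilon$ unless P = NP. In contrast, a system of $D$ devices with $B\ge50\Delta^2D$ always admits a sweep of $B+1$ slots. The extra slot can be necessary, and the exponent of $D$ in this condition cannot be lowered.**

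***Index Terms*—tile offloading, reward exploration, bin packing, edge coloring, hardness of approximation**

## I. Introduction

TileSR, proposed by Chen et al. [1], speeds up image super-resolution by sending difficult tiles to nearby devices. The reward of a tile on a device is initially unknown, so each epoch starts by sampling the tile–device pairs. We call one complete round of samples a *sweep*. Every slot spent on a sweep is taken away from exploitation.

TileSR avoids overload during exploration by giving all devices the same tile quota, set by the worst ratio of capacity to cost. This is safe, but it leaves a basic question open: *how short can a sweep be?* There are two obvious lower bounds. A tile with $\Delta$ eligible devices needs $\Delta$ slots, and a device whose tiles require $B$ bins needs $B$ slots. Determining how far the optimum can lie above them raises three challenges.

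First, an optimal packing for one device is fragile. The tiles in one bin may be busy elsewhere at different times, so that no slot suits them all. Breaking the bin up appears to waste capacity.

Second, a worst-case bound says little about an individual system. Many systems admit much shorter sweeps, and we need to know whether an efficient scheduler can find them.

Third, when tiles are plentiful and devices are few, coordination should cost almost nothing. Yet every bin may be exactly full, and repairing one conflict may create another on a different device.

Known coloring theorems do not resolve these issues. Kőnig's theorem [3] handles tiles of equal cost. Weighted edge coloring [4]–[7] permits unequal costs, and Gajjala and Khan [7] recently showed that the local lower bound is asymptotically attainable on every simple graph. However, their edges have the same weight at both ends. An offloading pair occupies its tile entirely and its device only in part. We show that their conclusion fails in this setting by a factor tending to two.

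This work presents TileSweep, a pair of sweep algorithms with matching lower bounds. It answers the three challenges in order.

First, we show that a packing into $B$ bins can be rearranged to respect arbitrary lists of $B$ permitted bins. Devices can therefore plan one after another within $\Delta+B-1$ slots. For all $\Delta$ and $B$, some instances need this many even under central planning.

Then, we prove that saving one slot is NP-hard for fixed $\Delta\ge4$ and $B\ge2$. If also $B\le\Delta-3\sqrt\Delta$, it is NP-hard to distinguish the best possible length $\Delta$ from the worst possible length $\Delta+B-1$.

Finally, we give a randomized algorithm that absorbs all conflicts in one spare slot per device whenever $B\ge50\Delta^2D$. No condition of the form $B\ge g(\Delta)D^{1-\varepsilon}$ with $\varepsilon>0$ gives the same guarantee.

## II. Motivating Studies for Sweep Design

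### A. Tiles of Equal Cost

Suppose all tiles cost the same on a given device, as with the uniform tiling implemented in [1]. Device $d$ then holds some number $n_d$ of tiles per slot and has at most $n_dB$ eligible tiles. Split it into $n_d$ vertices of degree at most $B$. Kőnig's theorem colors the resulting bipartite graph with $\max\{\Delta,B\}$ colors, which gives an optimal sweep.

The cost model of [1] also allows tiles of different dimensions. That case is our subject.

### B. Tiles of Unequal Cost

A common quota can be very wasteful. Suppose one tile fills a device and the other $K-1$ tiles fit on it together. The quota is one tile per slot, so the device spends $K$ slots where two would do.

Careful packing does not remove every loss. Take three devices, each with a private tile that fills it, and give every two devices one small shared tile. Here $\Delta=B=2$. In a two-slot sweep, each device has only one slot left for small tiles. Two devices must leave the same slot, and their shared tile cannot visit both. Three slots are needed.

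## III. System Model and Problem Formulation

### A. System Settings and Models

Table I lists the main symbols. We write $[m]=\{1,\dots,m\}$ and $x^+=\max\{x,0\}$.

TABLE I. MAIN NOTATION

| Symbol | Description |
|---|---|
| $[K]$, $[D]$ | Tiles and devices |
| $\mathcal E$ | Eligible tile–device pairs |
| $s_{k,d}$ | Fraction of device $d$ occupied by tile $k$ |
| $\Delta$ | Largest number of devices eligible for one tile |
| $B$ | Largest bin-packing number of one device |
| $\tau$ | Length of a shortest sweep |

**Eligible Pairs:** Tile $k$ demands $c_{k,d}$ units of the capacity $C_d$ of device $d$. Pairs that violate the capacity or latency constraint are excluded. The remaining nonempty set $\mathcal E$ and the *sizes* $s_{k,d}=c_{k,d}/C_d\in(0,1]$ are known and fixed.

Our upper bounds allow arbitrary sizes. Our lower bounds use *identical-device instances*, in which $s_{k,d}$ depends only on $k$ and devices differ only in eligibility. These instances fit the product-form costs of [1].

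**Local Packings:** A *group* of device $d$ is a set of its eligible tiles with total size at most 1. Let $B$ be the least integer such that every device can partition its eligible tiles into $B$ groups, with empty groups allowed.

Computing $B$ is NP-hard. Our algorithms therefore take as input partitions into $\hat B$ groups per device, for any $\hat B\ge B$.

### B. Problem Formulation

A *sweep of length $m$* is a map $f:\mathcal E\to[m]$ such that

$$f(k,d)\ne f(k,d')\quad\text{for all distinct }(k,d),(k,d')\in\mathcal E,\tag{1}$$

$$\sum_{k:\,f(k,d)=t}s_{k,d}\le1\quad\text{for all }d\in[D],\ t\in[m].\tag{2}$$

A tile may stay local in any slot. The goal is to find the minimum length $\tau$, which satisfies $\tau\ge\max\{\Delta,B\}$.

## IV. Tile Sweeping Algorithms

This section first gives a routine that repacks items under restrictions, and then builds both sweep algorithms on it.

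### A. Packing with Lists

Alg. 1 stacks the items of each given group and records their heights. An item may then change bins, but it keeps its height. Thus the groups can be broken up without any loss of capacity.

**Algorithm 1** List Packing

**Input:** item sizes $s_i>0$, a partition $P_1,\dots,P_n$ with total sizes $b_1\ge\dots\ge b_n$, bin capacities $a_t$, and lists $L_i$ of permitted bins

1. Lay the items of each $P_j$ end to end on $(0,b_j]$. Let $I_i=(x_i-s_i,x_i]$ be the interval of item $i$.
2. **for** each item $i$, in nonincreasing order of $x_i$, **do:** put $i$ in a bin $t\in L_i$ with $a_t\ge x_i$ that holds no item whose interval meets $I_i$.

### B. Device-by-Device Sweeping

In Alg. 2, each device needs to know only when its own tiles are already busy. No earlier decision is revised.

**Algorithm 2** Sequential Sweep

**Input:** $\hat B$ groups per device

1. Set $m=\Delta+\hat B-1$.
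2. **for** $d=1$ to $D$ **do:** run Alg. 1 on the groups of $d$, with the $m$ slots as unit bins. The list of a tile consists of the slots it has not yet used.

### C. Sweeping with One Spare Slot

Alg. 3 applies when $\Delta\ge2$ and $\hat B\ge50\Delta^2D$. It uses $m=\hat B+1$ slots, and device $d$ reserves slot $d$ as its *spare*.

**Home Assignment:** For groups $P$ and $P'$ of different devices $d$ and $d'$, define their overlap as

$$w(P,P')=\sum_{k\in P\cap P'}\min\{s_{k,d},s_{k,d'}\}.\tag{3}$$

The groups *clash* if $w(P,P')>\theta$, where $\theta=1/(4\Delta)$.

Each device in turn matches its groups to the slots $[m]\setminus\{d\}$. The slot matched to a group is the *home* of the group and of its pairs, written $h(k,d)$. The permitted choices form a bipartite graph $G_d$. It joins $P$ to $t$ unless $P$ clashes with a group of an earlier device whose home is $t$.

**Displacement:** Whenever several pairs of one tile have the same home, select one of largest size and call the others *losers*.

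The set $X$ of *displaced* pairs starts as the set of losers. A displaced pair $(k,d)$ may need its spare slot $d$. We therefore add $(k,d')$ to $X$ whenever $(k,d)\in X$ and $h(k,d')=d$, until no more pairs can be added. Displaced pairs that are not losers are *followers*.

For $t\ne d$, the *gap* $g_{d,t}$ is the total size of the displaced pairs of device $d$ with home $t$.

**Repair:** Each device sends the displaced pairs from its $\Delta-1$ largest gaps to its spare slot. It then repacks its other displaced pairs into the gaps.

**Algorithm 3** Spare-Slot Sweep

**Input:** $\hat B\ge50\Delta^2D$ groups per device

1. **for** $d=1$ to $D$ **do:** find $\lfloor0.46\hat B\rfloor+1$ edge-disjoint perfect matchings in $G_d$, and assign homes by one chosen uniformly at random.
2. Compute $X$ and the gaps. If the $\Delta-1$ largest gaps of some device sum to more than 1, restart.
3. Place every pair outside $X$ at its home.
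4. At every device $d$, place the displaced pairs from the $\Delta-1$ largest gaps in slot $d$.
5. **for** $d=1$ to $D$ **do:** run Alg. 1 on the unplaced pairs of $d$, grouped by home. The bins are the slots $t\ne d$, with capacities $g_{d,t}$. Each list omits the slots that the tile currently uses.

## V. Performance Analysis

We analyze the worst-case length, the complexity of improving it, and the regime in which one extra slot suffices.

**Lemma 1 (List Packing Guarantee):** *Suppose every list $L_i$ contains distinct bins $t_1,\dots,t_n$, which may depend on $i$, with $a_{t_j}\ge b_j$ for all $j$. Then Alg. 1 places every item in a bin of its list and respects all capacities.*

*Proof.* See Appendix A. □

**Theorem 1 (Exact Worst Case):** *Given $\hat B$ groups per device, Alg. 2 finds a sweep of length $\Delta+\hat B-1$ in polynomial time. In particular,*

$$\tau\le\Delta+B-1.$$

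*For all $\Delta,B\ge1$, equality holds for an identical-device instance with $(\Delta-1)\binom{\Delta+B-2}{\Delta-1}+1$ devices.*

*Proof.* See Appendix B. □

**Theorem 2 (Hardness of Saving One Slot):** *Fix $\Delta\ge4$ and $B\ge2$. Put $q=\lfloor\sqrt\Delta\rfloor$, $Q=\lfloor\Delta/q\rfloor$ and $\varphi=\Delta-(q-1)(Q-1)$. Then $\varphi<\min\{\Delta,3\sqrt\Delta\}$, and it is NP-hard to distinguish*

$$\tau\le\max\{\Delta,\ B+\varphi-1\}\qquad\text{from}\qquad\tau=\Delta+B-1.$$

*This holds for identical-device instances with optimal local packings supplied, where the number of devices is part of the input.*

*On general instances, for every fixed $\varepsilon>0$, the shortest sweep has a polynomial-time $(2+\varepsilon)$-approximation. It has no polynomial-time $(2-\varepsilon)$-approximation unless P = NP.*

*Proof.* See Appendix C. □

**Lemma 2 (Displacement Bound):** *Suppose $\Delta\ge2$ and $\hat B\ge50\Delta^2D$. Then the matchings in line 1 of Alg. 3 always exist, and each attempt passes line 2 with probability at least $0.4$.*

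*Proof.* See Appendix D. □

**Theorem 3 (One Extra Slot):** *Given $\hat B\ge50\Delta^2D$ groups per device, with $\Delta\ge2$, Alg. 3 finds a sweep of length $\hat B+1$ in expected polynomial time. Consequently, every instance satisfies*

$$\tau\le\max\{B,\ 50\Delta^2D\}+1.$$

*Proof.* See Appendix E. □

**Theorem 4 (Sharpness):** *The following hold for identical-device instances.*

*(a) For every $B\ge2$, some instance with $D=\Delta=2$ has $\tau=B+1$.*

*(b) For every integer $\ell\ge2$ there is a constant $\alpha_\ell$ such that, for every $B\ge2$, some instance with $\Delta=3\ell$ and $D\le\alpha_\ell B^{1+1/\ell}$ has $\tau\ge B+2$.*

*Hence, for no function $g$ and no $\varepsilon>0$ does $B\ge g(\Delta)D^{1-\varepsilon}$ imply $\tau\le B+1$.*

*Proof.* See Appendix F. □

**Discussion:** By **Theorem 1**, central planning has no worst-case advantage over planning one device at a time when only $\Delta$ and $B$ are fixed. **Theorem 2** shows that much shorter sweeps can be hard to find even when they exist. Both lower bounds use many devices. **Theorem 3** shows that this is unavoidable for fixed $\Delta$ and large $B$, since an overhead of two slots requires more than $B/(50\Delta^2)$ devices.

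These results count slots and make no claim about regret. We also do not claim that the factor $50\Delta^2$ is optimal.

## VI. Related Work

**Exploration in Offloading:** TileSR [1] and the earlier scheme of Wang, Ye and Lui [2] alternate between exploration, assignment and exploitation on capacity-limited devices. Their analyses concern regret under a prescribed exploration rule. We optimize the sampling schedule itself.

**Weighted Edge Coloring:** This is the closest line of work. Each edge has one weight, charged at both ends, and $n$ denotes the largest bin-packing number at a vertex. Chung and Ross [4] conjectured that $2n-1$ colors suffice for bipartite multigraphs. Following [5], [6], Gajjala and Khan [7] obtained $(1.62+o(1))n$ colors for bipartite multigraphs and $(1+o(1))n$ for simple graphs.

A sweep colors a simple bipartite graph whose edges weigh 1 at the tile and $s_{k,d}$ at the device. At $\Delta=B=n$, our worst case is exactly $2n-1$. The models differ, so this does not settle the exact Chung–Ross conjecture. The slot construction of Shmoys and Tardos [12] does handle weights on one side only, but it can exceed a capacity by one item.

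**Borrowed Techniques:** Once the items are stacked, Alg. 1 is the classical greedy coloring of an interval graph [13]. Setting aside the largest gaps adapts the linear grouping of Fernandez de la Vega and Lueker [9]. The set systems in Appendices B and F are uniform combinatorial batch codes, and the pigeonhole count in Appendix B is standard for such codes [14].

Theorem 2 rests on the hypergraph coloring hardness of Guruswami and Lee [8]. Balanced colorings have also been used to prove hardness for precedence scheduling [15].

## VII. Conclusion

We studied the number of slots needed to try every tile on every eligible device. The worst case is exactly $\Delta+B-1$, and the approximation threshold is two unless P = NP. Once $B\ge50\Delta^2D$, the overhead falls to at most one slot. The best dependence on $\Delta$ in this condition remains open, as does the exact worst case for intermediate numbers of devices.

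## Appendix

### A. Proof of Lemma 1

*Proof.* Consider the moment when item $i$ is placed, and let $r=|\{j:b_j\ge x_i\}|$. By assumption, $L_i$ contains at least $r$ bins of capacity at least $x_i$.

Every earlier interval has its right end at or above $x_i$. If it meets $I_i$, it therefore contains the point $x_i$. Exactly $r$ intervals contain this point, one from each $P_j$ with $b_j\ge x_i$, and $I_i$ is among them. So at most $r-1$ bins are blocked, and item $i$ can be placed.

At the end, the items in bin $t$ have disjoint intervals inside $(0,a_t]$. Their total size is at most $a_t$. □

### B. Proof of Theorem 1

*Proof.* When Alg. 2 reaches device $d$, each of its tiles has used at most $\Delta-1$ slots. Every list thus contains at least $\hat B$ unit bins, and Lemma 1 applies. The lists enforce (1), and the capacities enforce (2).

For the lower bound, let $H$ be a $\Delta$-uniform hypergraph with $N\ge1$ hyperedges. Define an instance $I(H,B)$ as follows:

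- Each vertex is a device with $B-1$ private tiles of size 1.
- Each hyperedge is a tile of size $1/N$, eligible exactly at its vertices.

This identical-device instance has parameters $\Delta$ and $B$. Each private tile forms its own group, and all shared tiles of a device fit in one further group.

**Claim.** *For $m\ge B-1$, the instance $I(H,B)$ has a sweep of length $m$ if and only if there are sets $A_v\subseteq[m]$ of size $m-B+1$ such that, for every hyperedge $e$, the family $(A_v)_{v\in e}$ has distinct representatives.*

Given a sweep, let $A_v$ consist of the slots not used by the private tiles of $v$. Shared tiles can visit $v$ only in $A_v$, and (1) supplies the representatives. Conversely, put the private tiles of $v$ in the $B-1$ slots outside $A_v$, and schedule each shared tile by its representatives. The shared tiles have total size 1, so (2) holds. This proves the claim.

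Now take $m=\Delta+B-2$. Each $A_v$ has size $\Delta-1$, so it is one of

$$C=\binom{\Delta+B-2}{\Delta-1}$$

possible sets. A family of $\Delta$ equal sets of size $\Delta-1$ has no distinct representatives. Regarding $A_v$ as the color of $v$, we obtain

$$\text{every }C\text{-coloring of }H\text{ has a monochromatic hyperedge}\ \Longrightarrow\ \tau=\Delta+B-1.\tag{4}$$

By pigeonhole, the complete $\Delta$-uniform hypergraph on $(\Delta-1)C+1$ vertices satisfies the premise. □

### C. Proof of Theorem 2

We use the following result of Guruswami and Lee [8]. *For fixed integers $Q,q,C\ge2$, given a $Qq$-uniform hypergraph, it is NP-hard to distinguish these cases:*

- *YES: some $q$-coloring gives every hyperedge at least $Q-1$ vertices of each color.*
- *NO: every $C$-coloring has a monochromatic hyperedge.*

*Proof.* Since $Q\ge q\ge2$, we have $\varphi<\Delta$. Also,

$$\varphi=(\Delta-qQ)+q+Q-1,\qquad \Delta\le q^2+2q.$$

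If $Q\le q+1$, then $\Delta-qQ\le q-1$ gives $\varphi\le3q-1$. Otherwise $Q=q+2$ and $\Delta=qQ$, so $\varphi=2q+1\le3q-1$. Thus $\varphi<3\sqrt\Delta$.

**Reduction.** Take $C$ as in (4), and let $H_0$ be an input to the problem above. Replace each vertex by $(\Delta-1)C+1$ copies. For each hyperedge, list its vertices as $v_1,\dots,v_{Qq}$, and extend the list to length $\Delta$ by repeating $v_1$. Include in a new hypergraph $H$ every set of $\Delta$ distinct vertices $u_1,\dots,u_\Delta$ in which $u_j$ is a copy of $v_j$.

Since $\Delta$ and $B$ are fixed, $I(H,B)$ and its optimal local packings can be built in polynomial time.

**NO case.** Consider a $C$-coloring of $H$. Each original vertex has $\Delta$ copies of one color; give it such a color. Some hyperedge of $H_0$ is then monochromatic, and copies of its vertices form a monochromatic hyperedge of $H$. By (4), $\tau=\Delta+B-1$.

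**YES case.** Let the copies inherit the promised $q$-coloring. Partition $[\Delta]$ into blocks $S_1,\dots,S_q$ of size $Q-1$ and a remainder $S_0$. Then $|S_i\cup S_0|=\varphi$ for $i\in[q]$.

Put $m=\max\{\Delta,B+\varphi-1\}$. For a vertex $v$ of color $i$, extend $S_i\cup S_0$ to a set $A_v\subseteq[m]$ of size $m-B+1$. In any hyperedge, assign $Q-1$ vertices of each color $i$ bijectively to $S_i$, and the remaining vertices bijectively to $S_0$. These are distinct representatives, so the claim in Appendix B gives $\tau\le m$.

**Approximation.** At $B=\Delta-\varphi+1\ge2$, the two cases are $\tau=\Delta$ and $\tau=2\Delta-\varphi$. Their ratio exceeds $2-3/\sqrt\Delta$. Choosing $\Delta$ large excludes every factor $2-\varepsilon$.

Conversely, for fixed $\varepsilon>0$, packings with $\hat B\le(1+\varepsilon)B+1$ can be computed in polynomial time [9], [10]. Alg. 2 then uses at most $\Delta+(1+\varepsilon)B\le(2+\varepsilon)\tau$ slots. □

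### D. Proof of Lemma 2

*Proof.* Write $n=\hat B$, $m=n+1$ and $p=2.2/n$. Since $2\le\Delta\le D$ and $n\ge50\Delta^2D$,

$$n\ge100\Delta D,\qquad m\le1.0025\,n,\qquad\Delta p\le0.011.\tag{5}$$

The overlaps of a group with the groups of any one other device sum to at most 1. Its overlaps with the groups of all other devices sum to at most $\Delta-1$.

**Existence of the matchings.** A group clashes with fewer than $4\Delta$ groups of each other device. Hence each group of $d$ has at most $4\Delta D$ non-neighbors among the slots of $G_d$. Each slot is the home of at most $D-1$ earlier groups, so it has at most $4\Delta D$ non-neighbors among the groups. By (5), $G_d$ has minimum degree at least $0.96n$.

By Hall's theorem, a bipartite graph with $n$ vertices on each side and minimum degree at least $n/2$ has a perfect matching. We can therefore remove $\lfloor0.46n\rfloor+1$ perfect matchings in succession.

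Whatever the earlier devices chose, a given group receives a given home with probability at most $1/(0.46n)\le p$. Conditioning in device order yields

$$\Pr[\,j\text{ given groups on distinct devices receive prescribed homes}\,]\le p^j.\tag{6}$$

**Size of the losers.** For a group $P$, let $Z_P$ be the sum of $w(P,P')$ over the other groups $P'$ with the same home. Each loser in $P$ shares its tile and home with a pair at least as large. It thus contributes its full size to $Z_P$. The losers in $P$ therefore have total size at most $Z_P$.

Let $Y_P$ be the sum of $w(P,P_1)w(P,P_2)w(P,P_3)$ over ordered triples of distinct other groups with the same home as $P$. Clashing groups never share a home, so each factor is at most $\theta$. If $Z_P\ge2\theta$, summing successively over $P_3$, $P_2$ and $P_1$ gives

$$Y_P\ge Z_P(Z_P-\theta)(Z_P-2\theta)\ge2\theta^2(Z_P-2\theta).$$

In all cases, then, $(Z_P-2\theta)^+\le8\Delta^2Y_P$.

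Groups with a common home lie on distinct devices. By (6), four given groups share a home with probability at most $mp^4$. Hence $\mathbb E[Y_P]\le mp^4\Delta^3$. Summing over the $Dn$ groups,

$$\mathbb E\sum_P(Z_P-2\theta)^+\le8\Delta^5Dn\,mp^4\le\frac{188\,\Delta^5D}{n^2}\le\frac{188\,\Delta}{2500\,D}\le0.08.\tag{7}$$

**Size of the followers.** Suppose $(k,d_0)$ is a follower. Trace back the reasons for its addition to $X$. This gives distinct devices $d_0,\dots,d_r$, with $r\ge1$ and all eligible for $k$, such that

$$h(k,d_{i-1})=d_i\quad(1\le i\le r)$$

and $(k,d_r)$ is a loser. So some eligible $d'\ne d_r$ has $h(k,d')=h(k,d_r)$.

For fixed $r$, there are at most $\Delta^{r+1}$ choices of $d_1,\dots,d_r,d'$. We bound the probability of each choice by (6):

- If $d'\notin\{d_0,\dots,d_r\}$, fix the common home of $(k,d')$ and $(k,d_r)$ in at most $m$ ways. This prescribes homes on $r+2$ devices, so the probability is at most $mp^{r+2}$.
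- If $d'=d_i$ with $i<r$, then $h(k,d_r)=d_{i+1}$. This prescribes homes on $r+1$ devices, so the probability is at most $p^{r+1}\le mp^{r+2}$.

All eligible pairs together have size at most $Dn$. By (5), the total size $F$ of the followers satisfies

$$\mathbb E[F]\le Dn\sum_{r\ge1}\Delta^{r+1}mp^{r+2}=\frac{Dn\,m\Delta^2p^3}{1-\Delta p}\le\frac{11\Delta^2D}{n}\le0.22.\tag{8}$$

**Combining the bounds.** Let $\Psi=F+\sum_P(Z_P-2\theta)^+$. By (7) and (8), $\mathbb E[\Psi]\le0.3$. Markov's inequality gives $\Psi\le1/2$ with probability at least $0.4$. In that event, any $\Delta-1$ gaps of any device sum to at most

$$2\theta(\Delta-1)+\Psi<1.\qquad\square$$

### E. Proof of Theorem 3

*Proof.* By Lemma 2, the expected number of attempts is at most $2.5$, and each takes polynomial time. Consider the successful attempt, and again write $n=\hat B$.

After line 4, the placed pairs satisfy (1), for three reasons:

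- Two undisplaced pairs of one tile have different homes, since otherwise one would be a loser.
- Two pairs of one tile placed in spare slots belong to different devices, whose spares differ.
- If $(k,d)$ is placed in slot $d$, then every pair of $k$ with home $d$ belongs to $X$ and was not placed in line 3.

They also satisfy (2). At device $d$, the spare slot has load at most 1 by line 2, and each slot $t\ne d$ has load at most $1-g_{d,t}$.

Now consider device $d$ in line 5, and sort its gaps as $g_{(1)}\ge\dots\ge g_{(n)}$. Its unplaced pairs form $n-\Delta+1$ groups with total sizes

$$b_j=g_{(j+\Delta-1)}\qquad(1\le j\le n-\Delta+1).$$

Each list omits at most $\Delta-1$ bins, because the tile has at most $\Delta-1$ other pairs. The $j$-th largest capacity in the list is therefore at least $g_{(j+\Delta-1)}=b_j$. Lemma 1 places all remaining pairs of $d$ while preserving (1) and (2). After the last device, the sweep is complete.

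For the bound on $\tau$, pad optimal packings with empty groups to $\hat B=\max\{B,50\Delta^2D\}$. If $\Delta=1$, Theorem 1 already gives $\tau=B$. □

### F. Proof of Theorem 4

*Proof.* (a) Arrange $B^2$ tiles, eligible at both devices, in a $B\times B$ array. Give them sizes that are distinct powers of $1/2$ with total less than $1/2$. For each row, give device 1 a private *filler* tile whose size is 1 minus the row sum. Do the same for device 2 with the columns. Each device has total size $B$ and packs into $B$ groups.

In a sweep of length $B$, every slot of each device is exactly full. Fillers have size greater than $1/2$, so each slot holds exactly one. Distinct sets of shared tiles have distinct total sizes. Hence a slot holds an entire row at device 1 and an entire column at device 2. These share a tile, contradicting (1). With Theorem 1, this gives $\tau=B+1$.

(b) Let $\Theta_\ell$ be the graph formed by three internally disjoint paths of length $\ell$ with the same two ends. It has $3\ell$ edges and $3\ell-1$ vertices. Let $\operatorname{ex}(m)$ be the largest number of edges in a simple $m$-vertex graph containing no copy of $\Theta_\ell$. Faudree and Simonovits [11] proved that $\operatorname{ex}(m)=O_\ell(m^{1+1/\ell})$.

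Let $H$ be the complete $3\ell$-uniform hypergraph on

$$D=\max\{3\ell,\ 2\operatorname{ex}(B+1)+1\}=O_\ell(B^{1+1/\ell})$$

vertices. Suppose $I(H,B)$ has a sweep of length $B+1$. The claim in Appendix B gives $D$ two-element subsets of $[B+1]$, any $3\ell$ or fewer of which have distinct representatives.

No subset can occur three times. The distinct subsets therefore form a simple graph with at least $D/2>\operatorname{ex}(B+1)$ edges. This graph contains $\Theta_\ell$, whose $3\ell$ edges cannot have distinct representatives among $3\ell-1$ vertices. Thus $\tau\ge B+2$.

Finally, given $g$ and $\varepsilon>0$, choose $\ell$ with $(1+1/\ell)(1-\varepsilon)<1$. These instances satisfy $B\ge g(3\ell)D^{1-\varepsilon}$ for all large $B$. □
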